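# Uniform error bounds for micro-macro asymptotic-preserving neural networks for the nonlinear gray radiative transfer equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Jiang, Sun, Xu and Zhou bounded the squared error of asymptotic-preserving neural networks (APNNs) for the nonlinear gray radiative transfer equations (GRTEs) by the loss. Their constant has size $\epsilon^{-2}e^{C/\epsilon^2}$, where $\epsilon$ is the Knudsen number. We prove that the same loss controls the space-time $L^2$ error with a constant independent of $\epsilon$. In their norm $L^\infty_tL^2$ we obtain the constant $C\epsilon^{-2}$, which is optimal. No bound on derivatives of the solution or of the network is used. The result holds for measurable opacities in Lipschitz domains if the boundary loss has weight $\epsilon^{-1}$, and with no weight in the standard Dirichlet, reflecting, periodic and slab settings. We also show that no uniform bound is possible if the opacity depends on the temperature.

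## 1. Introduction

The GRTEs couple photon transport to the energy balance of a material. As $\epsilon\to0$ they reduce to a nonlinear diffusion equation [1], which the usual least-squares loss fails to detect. APNNs [2, 3, 4] instead minimize the residual of a micro-macro system, whose formal limit is a loss for the diffusion equation. This consistency does not say whether a small loss forces a small error when $\epsilon$ is small.

For linear transport, estimates uniform in $\epsilon$ were proved by Lu, Wang and Xu [3] in the steady case, and by Bai, Chen and Wu [5] for a time-dependent parity formulation. Related error estimates for Boltzmann-type models appear in [6, 7].

For the nonlinear time-dependent GRTEs, the closest result is Theorem 4.1 of Li, Jiang, Sun, Xu and Zhou [4]. Its proof gives a constant of size $\epsilon^{-2}e^{C/\epsilon^2}$, and the lack of uniformity is noted in [5]. Later APNNs for the GRTEs [8, 9] justify the AP property through the formal limit and numerical tests. Ghattassi, Huo and Masmoudi [10] obtain rates for the diffusion limit of a related system by relative entropy, which requires a regular comparison solution. We know of no uniform error bound for the nonlinear APNN loss.

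In this work we prove such a bound and determine the exact power of $\epsilon$ in every norm $L^q_tL^2$, $2\le q\le\infty$. The difficulty is that the error system contains a coefficient $\beta(t,x)$ which is only bounded and measurable, while its natural energy estimate involves $\partial_t\beta$. We use an estimate of $H^{-1}$ type instead. Its dissipation is coercive for nonnegative solutions, but the error changes sign. The main new step (Lemma A.4) shows that sign disagreements between the radiation error and the temperature error do not destroy coercivity.

Several ingredients come from other settings.

- The $H^{-1}$ estimate is a kinetic analogue of the duality lemma of Pierre and Schmitt [11]; see also [12].
- Lemma A.2 adapts the argument of Cañizo, Desvillettes and Fellner [13], based on Lamberton's theorem [14].
- We use the $L^1$ dissipation of radiative transfer [15], and interpolation of nonlinear maps in the spirit of Tartar [16].
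- At the boundary we use barriers, as in [17], and an identity of general relative entropy type [18].

Sections 2 and 3 describe the model and the loss. Section 4 states the results, Section 5 gives the examples that show their sharpness, and Section 6 concludes. Appendix A contains the main proof.

## 2. The GRTEs and their boundary conditions

### 2.1. The equations

Let $D\subset\mathbb R^3$ be a bounded Lipschitz domain, $\tau=(0,t_*)$, $X=D\times S^2$ and $0<\epsilon\le1$. The measure on $S^2$ has mass one, and $\langle\cdot\rangle$ is the angular mean. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(X)$, and regard functions on $D$ as functions on $X$.

Let the radiation constant $a$, the speed of light $\mathsf c$ and the heat capacity $C_v$ be positive constants. After multiplying time by $\mathsf c$ and the intensity by $4\pi/(\mathsf cC_v)$, the model of [4] reads

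$$
\epsilon^2\partial_tI^*+\epsilon\Omega\cdot\nabla I^*=\sigma\big(B(T^*)-I^*\big),\qquad
\epsilon^2\partial_tT^*=\sigma\big(\langle I^*\rangle-B(T^*)\big).
\tag{2.1}
$$

Here $B(T)=\kappa T^4$ with $\kappa=a/C_v$, and the initial values are $(I_0,T_0)$. Throughout, $(I^*,T^*)$ is a bounded solution in the sense of integration along characteristics.

### 2.2. The boundary conditions

Let $n$ be the outer normal, and set
$$\nu=|\Omega\cdot n|,\qquad \gamma_\pm=\{(x,\Omega)\in\partial D\times S^2:\ \pm\Omega\cdot n>0\}.$$
Split $\partial D$ into measurable Dirichlet, reflecting and periodic parts $\Sigma_{\rm d},\Sigma_{\rm r},\Sigma_{\rm p}$. If $\Sigma_{\rm p}\neq\emptyset$, then $D$ is a box and $\Sigma_{\rm p}$ consists of pairs of opposite faces, exchanged by the translation $S$. Superscripts indicate the corresponding parts of $\gamma_\pm$, and $\gamma_-^{\rm rp}=\gamma_-^{\rm r}\cup\gamma_-^{\rm p}$. Define

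$$
Rh(x,\Omega)=\begin{cases}0&\text{on }\gamma_-^{\rm d},\\ h(x,\Omega-2(\Omega\cdot n)n)&\text{on }\gamma_-^{\rm r},\\ h(Sx,\Omega)&\text{on }\gamma_-^{\rm p}.\end{cases}
$$

The boundary conditions are $I^*=I_B$ on $\gamma_-^{\rm d}$ and $I^*=RI^*$ on $\gamma_-^{\rm rp}$.

The one-dimensional model, or *slab*, is the case of a box periodic in $x_2,x_3$, with all functions independent of these two variables and one type of condition on each end face.

## 3. The APNN loss

A *trial triple* consists of Lipschitz functions $\rho(t,x)$, $g(t,x,\Omega)$ and $T(t,x)$, for example network outputs. Its intensity is $I=\rho+\epsilon g$, and its micro-macro residuals are

$$
\begin{aligned}
r_1&=\partial_t(\rho+T)+\langle\Omega\cdot\nabla g\rangle,\\
r_2&=\epsilon^2\partial_tg+\epsilon\Omega\cdot\nabla g-\epsilon\langle\Omega\cdot\nabla g\rangle+\Omega\cdot\nabla\rho+\sigma g,\\
r_3&=\epsilon^2\partial_tT-\sigma(\rho-B(T)),\qquad r_4=\langle g\rangle .
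\end{aligned}
$$

The loss of [4] is $L^\epsilon=L_g+L_c+L_i+L_b$, where

$$
L_g=\sum_{j=1}^3\int_\tau\|r_j\|^2dt,\qquad L_c=\int_\tau\|r_4\|^2dt,\qquad L_i=\|I(0)-I_0\|^2+\|T(0)-T_0\|^2,
$$

$$
L_b=\int_\tau\ell_b^2\,dt,\qquad 
\ell_b^2=\|I-I_B\|^2_{L^2(\gamma_-^{\rm d})}+\|g-Rg\|^2_{L^2(\gamma_-^{\rm rp})}+\|\rho-R\rho\|^2_{L^2(\gamma_-^{\rm p})}.
$$

As in [4, (2.11)–(2.12)], the reflecting and periodic conditions are imposed on $\rho$ and $g$ separately. Fixed positive penalty weights, the reference opacity $\sigma_0$ of [4] and our choice of units change $L^\epsilon$ only by factors independent of $\epsilon$. Further nonnegative terms, such as the data term of MD-APNNs, preserve all upper bounds below.

## 4. Convergence analysis

**Assumption 4.1.** The opacity $\sigma=\sigma(x)$ is measurable, and
$$0<\sigma_-\le\sigma\le\sigma_+,\qquad 0<T_{\min}\le T^*\le T_{\max},\qquad 0\le T\le T_{\max}.$$

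**Remark 4.1.** These are the bounds assumed in [4], except that $T$ may vanish. The opacity is written there as a function of position and temperature. However, the error system (A.1) of [4] uses the same coefficient $\sigma$ for both solutions, and temperature dependence is listed there as future work. Theorem 4.2 addresses that case.

For $2\le q\le\infty$ put
$$\mathcal E_q=\|I-I^*\|^2_{L^q(\tau;L^2(X))}+\|T-T^*\|^2_{L^q(\tau;L^2(D))}.$$

**Theorem 4.1.** *Under Assumption 4.1, every trial triple satisfies*

$$
\mathcal E_q\le C\,\epsilon^{4/q-2}\,\big(L_g+L_c+L_i+\omega L_b\big),\qquad 2\le q\le\infty,\quad 0<\epsilon\le1,
\tag{4.1}
$$

*with $\omega=\epsilon^{-1}$. One may take $\omega=1$ in each of the following cases.*

- *(a) $\partial D=\Sigma_{\rm d}$, the domain satisfies a uniform exterior ball condition (for example, it is convex or $C^{1,1}$), and $\sigma$ is Lipschitz near $\partial D$.*
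- *(b) $\partial D=\Sigma_{\rm r}$.*
- *(c) $\partial D=\Sigma_{\rm p}$, and the periodic extension of $\sigma$ is Lipschitz.*
- *(d) The slab, with any of the boundary conditions.*

*In these cases, in particular,*

$$
\mathcal E_2\le C\,L^\epsilon,\qquad \mathcal E_\infty\le C\epsilon^{-2}L^\epsilon .
$$

*The constant depends only on $D,t_*,\kappa,\sigma_\pm,T_{\min},T_{\max}$ and, in (a) and (c), on the stated Lipschitz data of $\sigma$. The exponent $4/q-2$ cannot be improved for any $q$.*

**Remark 4.2.** Initial layers and Knudsen layers are allowed, and the loss need not be small. In cases (a)–(d), any sequence of networks whose losses tend to zero has $\mathcal E_2\to0$, however fast $\epsilon$ decreases along the sequence.

**Theorem 4.2.** *Let $\sigma=\sigma(T)$ be smooth and positive, with $\sigma'(T_c)\ne0$ for some $T_c\in(T_{\min},T_{\max})$. Evaluate $\sigma$ at the trial temperature in the residuals. In the periodic slab, take the exact solution $(I^*,T^*)=(B(T_c),T_c)$. Then there are $\epsilon_j\to0$ and smooth trial triples with $T_{\min}<T<T_{\max}$ such that $L^{\epsilon_j}\to0$, while $\mathcal E_2$ stays bounded away from zero.*

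Estimate (4.1) is proved in Appendix A. Its optimality and Theorem 4.2 are proved next.

## 5. Examples

The examples use smooth trial triples. Networks with $\tanh$ activation are dense in $C^1$ on compact sets [19], and for fixed $\epsilon$ both loss and error are continuous in that norm. The conclusions therefore hold for networks too.

### 5.1. Optimality of the exponent

Take a constant equilibrium $(B(T_c),T_c)$ with $T_c<T_{\max}$. Choose nonzero $\eta\in C_c^\infty(\tau)$ and $\chi\in C_c^\infty(D)$ with $0\le\eta\le T_c/2$ and $0\le\chi\le1$. In the slab, let $\chi$ instead be a cutoff in $x_1$. Set

$$
h=\eta(t/\epsilon^2)\chi(x),\qquad \rho=B(T_c)+h,\qquad T=T_c-h,\qquad g=0 .
$$

Then $r_1=r_4=0$, $L_i=L_b=0$, and $|r_2|+|r_3|\le C(|\eta|+|\eta'|)(t/\epsilon^2)$. Thus $L^\epsilon\le C\epsilon^2$, whereas $\mathcal E_q=c_q\epsilon^{4/q}$ with $c_q>0$.

### 5.2. Temperature-dependent opacity: proof of Theorem 4.2

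Write $x=x_1$ and take the period to be one. Define $\bar T$ and $\bar\rho=B(\bar T)$ by
$$\bar T+B(\bar T)=T_c+B(T_c)+c_0\,t\cos2\pi x .$$
Here $c_0>0$ is so small that $T_{\min}<\bar T<T_{\max}$ and $\sigma'(\bar T)\neq0$. Choose a smooth periodic $\bar J$ with $\partial_t(\bar\rho+\bar T)+\partial_x\bar J=0$. After adding a large constant of the appropriate sign to $\bar J$, there is a smooth $\alpha>0$ with

$$
\partial_x\bar\rho+3\sigma(\bar T)\bar J+\tfrac32\sigma'(\bar T)\alpha^2=0 .
\tag{5.1}
$$

For small $\delta>0$ let
$$Q(t,x,y)=\partial_x\bar\rho+3\sigma(\bar T+\delta\alpha\cos y)\,(\bar J+\delta^{-1}\alpha\cos y).$$
By Taylor's formula and (5.1), its mean $\bar Q$ over $y\in[0,2\pi]$ is $O(\delta)$. Put $\rho_1=\int_0^y(\bar Q-Q)\,dy'$, which is $2\pi$-periodic in $y$.

For $k\in2\pi\mathbb N$ substitute $y=k(x-t/\delta^2)$, set $Z=k^{-1}\delta\alpha\sin y$, and define

$$
\rho=\bar\rho+\rho_1/k,\qquad T=\bar T+\partial_xZ-\rho_1/k,\qquad J=\bar J-\partial_tZ,\qquad g=3\Omega_1J .
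$$

Then $r_1=r_4=0$ and $L_b=0$. Moreover,
$$T=\bar T+\delta\alpha\cos y+O_\delta(k^{-1}),\qquad J=\bar J+\delta^{-1}\alpha\cos y+O_\delta(k^{-1}).$$
Since $\partial_x\rho=\partial_x\bar\rho+\bar Q-Q+O_\delta(k^{-1})$, we get

$$
r_2=\Omega_1\big(\partial_x\rho+3\sigma(T)J\big)+O_{\delta,k}(\epsilon)=\Omega_1\bar Q+O_\delta(k^{-1})+O_{\delta,k}(\epsilon).
$$

The residual $r_3$ and the initial errors are also $O(\delta)+O_\delta(k^{-1})+O_{\delta,k}(\epsilon)$. Choose $\delta$ small, then $k$ large, then $\epsilon$ small. The loss tends to zero, while $T\to\bar T\not\equiv T_c$ uniformly. ∎

## 6. Conclusion

For temperature-independent opacities, the micro-macro loss controls the space-time error of the nonlinear GRTEs uniformly in $\epsilon$. Control at every time costs exactly the factor $\epsilon^{-2}$. For temperature-dependent opacities the loss is formally asymptotic-preserving but not uniformly stable.

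As in [4], the estimates concern the continuous loss, so quadrature and optimization errors are separate questions. We have not treated $T_{\min}=0$, and we do not claim that the weight $\omega=\epsilon^{-1}$ is optimal outside cases (a)–(d).

## Appendix A. Proof of Theorem 4.1

Fix $t_1\in(0,t_*]$ and let $\|\cdot\|_p$ be the norm of $L^p((0,t_1)\times X)$. For a pair $U=(f,\theta)$, put $\|U\|_p^p=\|f\|_p^p+\|\theta\|_p^p$. The constants $c,C>0$ are independent of $\epsilon$, of $t_1$, and of the parameter $\lambda$ introduced below.

All functions are bounded, and those to which a transport operator is applied are Lipschitz along characteristics. This justifies traces and chain rules (see [20] for the general theory). These qualitative bounds do not enter the constants.

### A.1. The error system

Write $B(T)-B(T^*)=\beta\,(T-T^*)$, where
$$\beta=\kappa(T+T^*)(T^2+T^{*2})\in[\beta_-,\beta_+]:=[\kappa T_{\min}^3,\,4\kappa T_{\max}^3].$$

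Averaging $r_2$ gives $\epsilon^2\partial_tr_4+\sigma r_4=\langle r_2\rangle$. Multiply by $r_4$ and integrate from a time at which $\|r_4\|^2\le L_c/t_*$. This yields

$$
\epsilon^2\sup_t\|r_4(t)\|^2\le CL^\epsilon .
\tag{A.1}
$$

Set $f=I-I^*$, $\theta=T-T^*-\epsilon r_4$, $U=(f,\theta)$ and $z=r_3-\epsilon\sigma\beta r_4$. Substitution gives

$$
\mathcal LU:=\begin{pmatrix}\epsilon^2\partial_tf+\epsilon\Omega\cdot\nabla f+\sigma(f-\beta\theta)\\ \epsilon^2\partial_t\theta+\sigma(\beta\theta-\langle f\rangle)\end{pmatrix}
=\begin{pmatrix}\epsilon^2r_1+\epsilon r_2-z\\ z-\epsilon\langle r_2\rangle\end{pmatrix}.
\tag{A.2}
$$

The boundary defect $b=f-Rf$ equals $I-I_B$ on $\gamma_-^{\rm d}$, and $\rho-R\rho+\epsilon(g-Rg)$ on $\gamma_-^{\rm rp}$. Note that $\rho=R\rho$ on $\gamma_-^{\rm r}$. Hence

$$
\|U(0)\|^2+\|\mathcal LU\|_2^2+\|z\|_2^2+\|b\|^2_{L^2(\tau\times\gamma_-)}\le CL^\epsilon .
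\tag{A.3}
$$

From now on $\beta$ is a fixed measurable coefficient, so $\mathcal L$ is linear. In Sections A.2–A.4, $U$ denotes a general pair.

### A.2. Transport estimates

Green's formula takes the form

$$
\int_X\Omega\cdot\nabla h=\int_{\gamma_+^{\rm d}}\nu h+\int_{\gamma_-}\nu\,(Rh-h).
\tag{A.4}
$$

**Lemma A.1.** *(i) If $\epsilon^2\partial_th+\epsilon\Omega\cdot\nabla h+h=Q$ and $h-Rh=b$ on $\gamma_-$, then*
$$\epsilon^2\|h(t_1)\|^2+\|h\|_2^2\le C\big(\epsilon^2\|h(0)\|^2+\|Q\|_2^2+\epsilon\|b\|^2_{L^2(\tau\times\gamma_-)}\big).$$

*(ii) If $h=h(x,\Omega)$ satisfies $h=Rh$ on $\gamma_-^{\rm rp}$, then*
$$\int_{\gamma_-^{\rm rp}}\nu^2h^2\le C\|h\|\big(\|h\|+\|\Omega\cdot\nabla h\|\big)+C\int_{\Sigma_{\rm d}\times S^2}\nu h^2 .$$

*Proof.* Choose a smooth field $\xi$ with $\xi\cdot n\ge1$ a.e. on $\partial D$ [21, Lemma 1.5.1.9]. For a box $\prod(-l_i,l_i)$ take $\xi_i=x_i/l_i$. Then $\zeta=\Omega\cdot\xi$ satisfies $R\zeta-\zeta\ge2\nu$ on $\gamma_-^{\rm rp}$. Applying (A.4) to $\zeta h^2$ proves (ii).

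For (i), let $w=1+\delta\zeta$ with $\delta(\|\xi\|_\infty+\|\nabla\xi\|_\infty)=1/2$, and test the equation with $wh$. In the interior, $w-\frac\epsilon2\Omega\cdot\nabla w\ge1/2$. On $\gamma_-$,
$$\nu\big(R(wh^2)-wh^2\big)\ge2\delta\nu^2(Rh)^2-3\nu|Rh||b|-\tfrac32b^2\ge-Cb^2 .$$
Formula (A.4) and Young's inequality give (i). ∎

Consider trajectories with velocity $\epsilon\Omega$ that are reflected at $\Sigma_{\rm r}$, translated at $\Sigma_{\rm p}$ and stopped at $\Sigma_{\rm d}$. The passage from one boundary hit to the next preserves the finite measure with density $\nu$ on $\gamma_-$. By Poincaré recurrence, almost no trajectory has infinitely many hits in finite time. The flow is thus defined a.e., and preserves measure until it is stopped.

Let $G_sh(x,\Omega)$ be the value of $h$ a time $s$ earlier on the trajectory through $(x,\Omega)$, or zero if the backward trajectory has reached $\Sigma_{\rm d}$. Then $G_s$ is a contraction on every $L^p(X)$ and commutes with taking positive and negative parts.

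For $0\le\lambda\le1$ and bounded $F=(F_1,F_2)$, let $U=\mathcal S_\lambda F$ solve
$$(\mathcal L+\lambda)U=F,\qquad U(0)=0,\qquad f=Rf\ \text{ on }\gamma_- .$$
Along trajectories this is a Volterra system with bounded nonnegative kernels. It has a unique bounded solution, and $\mathcal S_\lambda$ preserves positivity. Duhamel's formula for the first equation gives

$$
\|f\|_p\le\sigma_-^{-1}\big(\sigma_+\beta_+\|\theta\|_p+\|F_1\|_p\big).
\tag{A.5}
$$

### A.3. A nonlocal diffusion equation

Let $\mathcal T=\epsilon\Omega\cdot\nabla+\sigma$. Its inverse under the condition $h=Rh$ is given by integration along trajectories. Thus

$$
Ph:=\sigma\langle\mathcal T^{-1}h\rangle=\int_0^\infty\langle k_s\,G_sh\rangle\,ds,\qquad 0\le k_s(x,\Omega)\le\sigma_+e^{-\sigma_-s}.
\tag{A.6}
$$

In particular, $P$ has norm at most $\sigma_+/\sigma_-$ on every $L^p$.

Given $\phi=\phi(x)$, put $\psi(x,\Omega)=(\mathcal T^{-1}\sigma\phi)(x,-\Omega)$. Then

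$$
-\epsilon\Omega\cdot\nabla\psi+\sigma\psi=\sigma\phi,\qquad \psi=0\ \text{ on }\gamma_+^{\rm d},\qquad \psi=R\psi\ \text{ on }\gamma_-^{\rm rp}.
\tag{A.7}
$$

By (A.4), $(Ph,\phi)=(h,\psi)$. Hence the bounded operator
$$A\phi=\epsilon^{-2}\sigma(\phi-\langle\psi\rangle)=\epsilon^{-2}\big(\sigma\phi-P(\sigma\phi)\big)$$
is symmetric on $L^2(D)$. Testing (A.7) with $\psi$ gives

$$
(A\phi,\phi)=\epsilon^{-2}\int_X\sigma(\psi-\phi)^2+\frac1{2\epsilon}\int_{\gamma_-^{\rm d}}\nu\psi^2\ \ge0 .
\tag{A.8}
$$

If $0\le\phi\le1$, then $0\le\psi\le1$. So $1-\epsilon^2A/\sigma_+$ is a positive contraction on $L^\infty$, and by symmetry on $L^1$. Consequently $e^{-tA}$ is a contraction on every $L^p(D)$.

Now suppose that $\mathcal LU=F$ and $f-Rf=b$, and define
$$m=\theta+Pf .$$
Test the two equations with $\psi$ and $\phi$ respectively, and add. By (A.4) and (A.7),

$$
\frac d{dt}(m,\phi)+(\beta\theta,A\phi)=\frac{(F_1,\psi)+(F_2,\phi)}{\epsilon^2}+\mathcal B(\phi),\qquad \mathcal B(\phi)=\frac1\epsilon\int_{\gamma_-}\nu\,b\,\psi .
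\tag{A.9}
$$

We will take $\phi=(1+A)^{-1}m$, so we need a lower bound for $\int(\beta\theta,m)\,dt$.

### A.4. Coercivity

We use the following case of Lamberton's theorem [14].

> If $H\ge0$ is self-adjoint on $L^2$ of a $\sigma$-finite measure space and $e^{-tH}$ is a contraction on every $L^p$, $1\le p\le\infty$, then $H(\partial_t+H)^{-1}$ is bounded on $L^4((0,1);L^4)$.

The inverse is taken with zero initial value. The norms of these operators are bounded by an absolute constant $K_0$, since otherwise a direct sum of a sequence of such $H$ would contradict the theorem. By rescaling time, the same constant works on $(0,t_1)$.

**Lemma A.2.** *There are $p\in(2,4]$ and $C$, depending only on $\sigma_\pm$ and $\beta_\pm$, such that $\|\mathcal S_\lambda F\|_p\le C\lambda^{-1}\|F\|_p$ for $0<\lambda\le1$.*

*Proof.* By positivity we may assume $F\ge0$, so that $0\le\theta\le m$. By (A.5) it suffices to bound $\theta$, and we may assume $\|\theta\|_p\ge\|F\|_p$. Then (A.5) and (A.6) give $\|m\|_p\le C_0\|\theta\|_p$, with $C_0>1$ independent of $p$.

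Let $w=m-\beta\theta/\beta_+\ge0$. Pointwise, $w^p+(\beta\theta/\beta_+)^p\le m^p$. With $c_1=\beta_-/(C_0\beta_+)$ and $2\le p\le4$, it follows that

$$
\|w\|_p\le(1-c_1^p)^{1/p}\|m\|_p\le(1-c_1^4)^{1/4}\|m\|_p .
$$

Set $H=\beta_+A+\lambda\epsilon^{-2}$. Equation (A.9), with source $F-\lambda U$ and $b=0$, becomes
$$(\partial_t+H)m=\epsilon^{-2}(F_2+PF_1)+\beta_+Aw .$$
The operator $(\partial_t+H)^{-1}$ has norm at most $\epsilon^2/\lambda$ on every $L^p$. Therefore $\beta_+A(\partial_t+H)^{-1}$ has norm at most $K_0+1$ on $L^4$. On $L^2$ its norm is at most $1$, by the spectral theorem and Plancherel's theorem. Riesz–Thorin interpolation gives

$$
\|m\|_p\le C\lambda^{-1}\|F\|_p+(K_0+1)^{2-4/p}(1-c_1^4)^{1/4}\|m\|_p .
$$

For $p>2$ close enough to $2$, the last term is absorbed. ∎

To measure sign disagreement, define
$$N(u,v)=\min(u_+,v_-)+\min(u_-,v_+),\qquad N_s(U)=N(G_sf,\theta).$$
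The function $N$ is the distance from $(u,v)$ to the set $\{uv\ge0\}$, so it is $1$-Lipschitz.

**Lemma A.3.** *For $s\ge0$ and $0<\lambda\le1$, we have $\|N_s(\mathcal S_\lambda F)\|_1\le Ce^{Cs}\|F\|_1$.*

*Proof.* For $t>t_1$ put $F=0$ and $\beta=\beta_+$, and solve for all $t>0$. Let $O=\{f\theta<0\}$. The chain rule gives

$$
\begin{aligned}
(\epsilon^2\partial_t+\epsilon\Omega\cdot\nabla+\sigma)|f|&\le\sigma\beta|\theta|(1-2\cdot\mathbf 1_O)+|F_1|,\\
(\epsilon^2\partial_t+\sigma\beta)|\theta|&\le\sigma\langle|f|(1-2\cdot\mathbf 1_O)\rangle+|F_2| .
\end{aligned}
$$

Add these and integrate. The boundary term is nonnegative by (A.4). Hence
$$d=\sigma(|f|+\beta|\theta|)\mathbf 1_O+|F_1|+|F_2|\qquad\text{satisfies}\qquad\int_0^\infty\!\!\int_Xd\le\tfrac32\|F\|_1 .$$

With $\Lambda=1+\sigma_+(1+\beta_+)$, the chain rule also gives
$$(\epsilon^2\partial_t+\epsilon\Omega\cdot\nabla+\Lambda)f_\pm\ge-d,\qquad(\epsilon^2\partial_t+\Lambda)\theta_\mp\ge-\langle d\rangle .$$
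Integrate from $t$ to $t+\epsilon^2s$, along a trajectory for $f$ and at fixed $x$ for $\theta$:

$$
\begin{aligned}
G_sf_\pm(t)&\le e^{\Lambda s}\Big(f_\pm(t+\epsilon^2s)+\int_0^sG_{s-s'}d(t+\epsilon^2s')\,ds'\Big),\\
\theta_\mp(t)&\le e^{\Lambda s}\Big(\theta_\mp(t+\epsilon^2s)+\int_0^s\langle d\rangle(t+\epsilon^2s')\,ds'\Big).
\end{aligned}
$$

Take minima, sum over the two signs and integrate. Since $N(f,\theta)\le d/\sigma_-$, we obtain
$$\|N_s(U)\|_1\le e^{\Lambda s}(\sigma_-^{-1}+4s)\int_0^\infty\!\!\int_Xd .\qquad∎$$

Lemma A.3 has no factor $\lambda^{-1}$. Interpolating it with Lemma A.2 therefore gains a power of $\lambda$ in $L^2$.

**Lemma A.4.** *If $U=\mathcal S_0F$, then*
$$\int_0^{t_1}(\beta\theta,m)\,dt\ge c\|U\|_2^2-C\|F\|_2^2 .$$

*Proof.* For $0<\lambda\le1$ we have $U=\mathcal S_\lambda V$ with $V=F+\lambda U$. Given $\alpha,y>0$, split each component as $V=V'+V''$, where $V'=V\mathbf 1_{\{|V|>\alpha y\}}$. Write $\mathcal S_\lambda V''=(f'',\theta'')$. Since $N$ is Lipschitz,
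$$N_s(U)\le N_s(\mathcal S_\lambda V')+|G_sf''|+|\theta''| .$$
Chebyshev's inequality and Lemmas A.2 and A.3 give
$$|\{N_s(U)>y\}|\le Ce^{Cs}y^{-1}\|V'\|_1+C(\lambda y)^{-p}\|V''\|_p^p .$$
Multiply by $2y$ and integrate over $y>0$. Since $p>2$, Fubini's theorem yields
$$\|N_s(U)\|_2^2\le Ce^{Cs}\big(\alpha^{-1}+\lambda^{-p}\alpha^{p-2}\big)\|V\|_2^2 .$$
Choose $\alpha=\lambda^{p/(p-1)}$ and put $\vartheta=\frac p{2(p-1)}<1$. Then

$$
\|N_s(U)\|_2\le Ce^{Cs}\big(\lambda^{1-\vartheta}\|U\|_2+\lambda^{-\vartheta}\|F\|_2\big).
$$

Now insert (A.6) into $(\beta\theta,Pf)$. For $s\le s_0$ use $uv\ge-N(u,v)(|u|+|v|)$. For $s>s_0$ use the Cauchy–Schwarz inequality. This gives

$$
\int_0^{t_1}(\beta\theta,Pf)\,dt\ge-Ce^{-\sigma_-s_0}\|U\|_2^2-Ce^{Cs_0}\big(\lambda^{1-\vartheta}\|U\|_2+\lambda^{-\vartheta}\|F\|_2\big)\|U\|_2 .
$$

By (A.5), we also have $\int_0^{t_1}(\beta\theta,\theta)\,dt\ge c\|U\|_2^2-C\|F\|_2^2$. Add the two inequalities, fix $s_0$ large, then fix $\lambda$ small, and apply Young's inequality. ∎

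### A.5. The boundary term

**Lemma A.5.** *Let $b$ be the defect of Section A.1 and let $\omega$ be as in Theorem 4.1. Let $\phi=(1+A)^{-1}m$ with $m\in L^\infty(D)$, depending only on $x_1$ in case (d). Then*
$$|\mathcal B(\phi)|\le C\omega^{1/2}\ell_b\|m\| .$$

*Proof.* **The general case.** The spectral theorem, (A.7) and (A.8) give

$$
\|\phi\|+\|A\phi\|+\|\psi\|+\epsilon^{-1}\|\psi-\phi\|+\|\Omega\cdot\nabla\psi\|\le C\|m\|,\qquad\int_{\gamma_-^{\rm d}}\nu\psi^2\le C\epsilon\|m\|^2 .
\tag{A.10}
$$

Let $\psi^o$ be the part of $\psi$ that is odd in $\Omega$. The map $(x,\Omega)\mapsto(Sx,-\Omega)$ preserves $\gamma_-^{\rm p}$ and reverses the sign of $\rho-R\rho$. Hence

$$
\mathcal B(\phi)=\frac1\epsilon\int_{\gamma_-^{\rm d}}\nu(I-I_B)\psi+\int_{\gamma_-^{\rm rp}}\nu(g-Rg)\psi+\frac1\epsilon\int_{\gamma_-^{\rm p}}\nu(\rho-R\rho)\psi^o .
\tag{A.11}
$$

Both $\psi$ and $\psi^o$ satisfy the hypothesis of Lemma A.1(ii), and $\|\psi^o\|\le\|\psi-\phi\|$. Therefore
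$$\int_{\gamma_-^{\rm rp}}\nu^2\psi^2\le C\|m\|^2,\qquad\int_{\gamma_-^{\rm rp}}\nu^2(\psi^o)^2\le C\epsilon\|m\|^2 .$$
This proves the lemma with $\omega=\epsilon^{-1}$. The middle term of (A.11) needs no weight, which settles case (b). In the other cases we may assume that $\epsilon$ is small.

**The Dirichlet term in cases (a) and (d).** Let $\Sigma$ be $\partial D$ in (a), or one Dirichlet end face in (d). We construct bounded functions $W(x)$ and $\Psi(x,\Omega)$ such that, in a fixed neighbourhood of $\Sigma$ in $\bar D$,

$$
\begin{gathered}
-\epsilon\Omega\cdot\nabla\Psi+\sigma\Psi=\sigma W,\qquad W-\langle\Psi\rangle\ge c\epsilon^2,\qquad|\Psi-W|\le C\epsilon,\\
W,\Psi\ge c\big(\epsilon+\operatorname{dist}(x,\Sigma)\big),\qquad\Psi\le C\epsilon\ \text{ on }\Sigma .
\end{gathered}
\tag{A.12}
$$

It suffices to obtain the first line with $W=0$ on $\Sigma$ and $W\ge c\operatorname{dist}(x,\Sigma)$. Adding a large multiple of $\epsilon$ to both functions then gives the second line.

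In the slab $0<x_1<l_1$, at the face $x_1=0$, let $y=\int_0^{x_1}\sigma$ and $y_1=\sigma_+l_1$. Take
$$W=y(2y_1-y),\qquad\Psi=W+2\epsilon\Omega_1(y_1-y)-2\epsilon^2\Omega_1^2 .$$
The other face is symmetric.

In case (a), extend $\sigma$ from a neighbourhood of $\partial D$ to a Lipschitz function $\tilde\sigma:\mathbb R^3\to[\sigma_-,\sigma_+]$. Define $l=l(x,\Omega,s)$ by $\int_0^l\tilde\sigma(x+l'\Omega)\,dl'=\epsilon s$, and set
$$\mathcal Qw(x,\Omega)=\int_0^\infty e^{-s}w(x+l\Omega)\,ds .$$
Then $-\epsilon\Omega\cdot\nabla\mathcal Qw+\tilde\sigma\mathcal Qw=\tilde\sigma w$. Since $l\le\epsilon s/\sigma_-$ and $|l-\epsilon s/\tilde\sigma(x)|\le C\epsilon^2s^2$, Taylor's formula gives

$$
\langle\mathcal Qw\rangle-w\le\epsilon^2\Big(\frac{\Delta w}{3\tilde\sigma^2}+C|\nabla w|\Big)+C\epsilon^3\|w\|_{C^3(\mathbb R^3)} .
$$

Let $R_0$ be the exterior ball radius, and put $w_y(x)=e^{-kR_0^2}-e^{-k\varrho^2}$ with $\varrho=|x-y|$. We have
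$$\Delta w_y=(6k-4k^2\varrho^2)e^{-k\varrho^2},\qquad|\nabla w_y|=2k\varrho\, e^{-k\varrho^2}.$$
Fix $k$ large. For small $\epsilon$, it follows that $w_y-\langle\mathcal Qw_y\rangle\ge c\epsilon^2$ whenever $R_0\le\varrho\le R_0+\operatorname{diam}D$.

Let $Y=\{y:\operatorname{dist}(y,D)\ge R_0\}$, $W=\min_{y\in Y}w_y$ and $\Psi=\mathcal QW$. The exterior ball condition gives $\operatorname{dist}(x,Y)=R_0+\operatorname{dist}(x,\partial D)$ on $\bar D$. Thus $W=0$ on $\partial D$ and $W\ge c\operatorname{dist}(x,\partial D)$. Since $W$ is Lipschitz, $|\Psi-W|\le C\epsilon$. Finally, if $y$ attains the minimum at $x\in D$, then at that point
$$W-\langle\Psi\rangle\ge w_y-\langle\mathcal Qw_y\rangle\ge c\epsilon^2 .$$
This establishes (A.12).

Put $u=\psi/\Psi$ and $u_0=\phi/W$. A direct calculation from (A.7) and (A.12) gives

$$
-\epsilon\Omega\cdot\nabla\frac{\psi^2}\Psi=\sigma\big[2u_0(\phi-\psi)-u_0^2(W-\Psi)-(u-u_0)^2(W+\Psi)\big].
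$$

The angular mean of the right side is at most $\epsilon^2(2u_0A\phi-cu_0^2)\le C\epsilon^2(A\phi)^2$.

Multiply by a smooth cutoff $0\le\chi\le1$ that equals one near $\Sigma$ and is supported where (A.12) holds. In the slab, take $\chi=\chi(x_1)$. By (A.4) and $\langle\Omega\rangle=0$,

$$
\epsilon\int_{\gamma_-\cap(\Sigma\times S^2)}\nu\frac{\psi^2}\Psi\le C\epsilon^2\|A\phi\|^2+\epsilon\int_X|\nabla\chi|\,\Big|\frac{\psi^2}\Psi-\frac{\phi^2}W\Big| .
$$

On the support of $\nabla\chi$ we have $W,\Psi\ge c$. The last integrand is therefore at most $C|\psi-\phi|(|\psi|+|\phi|)+C\epsilon\phi^2$. Using (A.10) and $\Psi\le C\epsilon$ on $\Sigma$, we conclude that
$$\int_{\gamma_-^{\rm d}}\nu\psi^2\le C\epsilon^2\|m\|^2 .$$
This bounds the first term of (A.11) with $\omega=1$.

**The periodic term in case (d).** Only the end faces can contribute. Since $\rho-R\rho$ is independent of $\Omega$, the last term of (A.11) is at most $C\ell_b\sup|J|$, where $J=\epsilon^{-1}\langle\Omega_1\psi\rangle$. We have $\|J\|\le C\|m\|$ and $\partial_{x_1}J=-A\phi$. Hence $\sup|J|\le C\|m\|$.

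**The periodic term in case (c).** Work on the torus. The function $v=(\psi-\phi)/\epsilon$ satisfies
$$\Omega\cdot\nabla\psi=\sigma v,\qquad\langle\sigma v\rangle=-\epsilon A\phi,\qquad\|v\|\le C\|m\| .$$
Let $\mathsf Dh=(h(\cdot+\epsilon e_1)-h)/\epsilon$. Since $(\mathsf D(\sigma v),\mathsf D\psi)=(\Omega\cdot\nabla\mathsf D\psi,\mathsf D\psi)=0$, we get

$$
(\mathsf D(\sigma v),\mathsf Dv)=(\mathsf DA\phi,\mathsf D\phi)\le\|A\phi\|\,\|\mathsf D^2\phi\| .
\tag{A.13}
$$

The Fourier coefficients satisfy
$$\min(\epsilon^{-1},|\Omega\cdot k|)\,|\hat\phi(k)|\le|\widehat{\sigma v}(k,\Omega)|+|\hat v(k,\Omega)| .$$
The angular mean of the squared multiplier is at least $\frac13\min(\epsilon^{-1},|k|)^2$, and the symbol of $\mathsf D$ has modulus at most $2\min(\epsilon^{-1},|k|)$. Therefore
$$\|\mathsf D^2\phi\|\le C\big(\|\mathsf D(\sigma v)\|+\|\mathsf Dv\|\big).$$
Since $\mathsf D(\sigma v)=\sigma(\cdot+\epsilon e_1)\mathsf Dv+v\,\mathsf D\sigma$ and $|\mathsf D\sigma|\le C$, inequality (A.13) implies $\|\mathsf Dv\|\le C\|m\|$.

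Let $V(s)=\int_{\{x_1=s\}}\langle v^2\rangle$. The periodic function $s\mapsto\int_s^{s+\epsilon}V$ has mean at most $C\epsilon\|v\|^2$. Its total variation over a period is at most $2\epsilon\|v\|\|\mathsf Dv\|$. So it is everywhere at most $C\epsilon\|m\|^2$.

The odd and even parts of $v$ satisfy $v^o=\psi^o/\epsilon$ and $\epsilon\Omega\cdot\nabla v^o=\sigma v^e$. Hence $Z(s)=\int_{\{x_1=s\}}\langle\Omega_1^2(v^o)^2\rangle$ obeys $Z\le V$ and $|Z'|\le CV/\epsilon$. It follows that
$$Z(s)\le C\epsilon^{-1}\int_s^{s+\epsilon}V\le C\|m\|^2 .$$
Repeating this in the other two directions gives $\int_{\gamma_-^{\rm p}}\nu^2(\psi^o)^2\le C\epsilon^2\|m\|^2$. This bounds the last term of (A.11) with $\omega=1$. ∎

### A.6. Completion of the proof

Return to the error $U$ of (A.2), and put $M=L_g+L_c+L_i+\omega L_b\ge L^\epsilon$.

We first remove the initial and boundary defects. Let $f^0$ solve
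$$(\epsilon^2\partial_t+\epsilon\Omega\cdot\nabla+1)(f^0-f)=0,\qquad f^0(0)=0,\qquad f^0=Rf^0\ \text{ on }\gamma_- .$$
Let $\theta^0=\theta-e^{-t/\epsilon^2}\theta(0)$, $U^0=(f^0,\theta^0)$ and $U^1=U-U^0$. Lemma A.1(i) and (A.3) give $\|U^1\|_2^2\le CM$. Also
$$\mathcal LU^1=\big((\sigma-1)f^1-\sigma\beta\theta^1,\ (\sigma\beta-1)\theta^1-\sigma\langle f^1\rangle\big),$$
so $\|\mathcal LU^0\|_2^2\le CM$.

Apply Lemma A.4 to $U^0$. The quadratic form in that lemma is bounded on $L^2$, so for $m=\theta+Pf$ we obtain

$$
\int_0^{t_1}(\beta\theta,m)\,dt\ge c\|U\|_2^2-CM .
\tag{A.14}
$$

By (A.9) and the general case of Lemma A.5, $m$ is absolutely continuous in time with values in $L^2(D)$. Set $\phi=(1+A)^{-1}m$ and $E=(m,\phi)\ge\|\phi\|^2$. Inserting the sources of (A.2) into (A.9) and using $A\phi=m-\phi$, we find

$$
\tfrac12E'+(\beta\theta,m)=(\beta\theta,\phi)+(r_1,\psi)+\epsilon^{-1}(r_2,\psi-\phi)+(z/\sigma,A\phi)+\mathcal B(\phi).
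$$

By (A.10), Lemma A.5 and $\|m\|\le C\|U\|$, the right side is at most
$$C\|U\|\big(E^{1/2}+\|r_1\|+\|r_2\|+\|z\|+\omega^{1/2}\ell_b\big).$$
Integrate in time, and use (A.3), (A.14) and Young's inequality:

$$
E(t_1)+c\|U\|_2^2\le CM+C\int_0^{t_1}E\,dt\qquad\text{for every }t_1\le t_* .
$$

Gronwall's inequality gives $\|U\|_2^2\le CM$. Since $T-T^*=\theta+\epsilon r_4$, this proves $\mathcal E_2\le CM$.

Next apply Lemma A.1(i) to $f$, with $Q=(\mathcal LU)_1+(1-\sigma)f+\sigma\beta\theta$, and test the second equation of (A.2) with $\theta$. This gives
$$\epsilon^2\|U(t_1)\|^2\le C\big(\|U\|_2^2+M\big)\le CM .$$
Together with (A.1), it follows that $\mathcal E_\infty\le C\epsilon^{-2}M$. Finally, Hölder's inequality gives $\mathcal E_q\le\mathcal E_2^{2/q}\mathcal E_\infty^{1-2/q}$, which proves (4.1). ∎
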